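# Regret Certification for Linear Quadratic Gaussian Control with Randomly Colored Additive Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what it costs to prove, from one trajectory of length $T$, that a given stabilizing linear controller is nearly optimal for an unknown Linear Quadratic Gaussian (LQG) system. The plant may have any order. We assume fixed numbers of inputs and outputs, known gain bounds, and a closed-loop memory $n$ that is at most a fixed fraction of $T$. Our algorithm, LQG-CERT, does not know $n$. It injects an exploration signal with a random heavy-tailed spectrum and outputs a high-probability upper bound on the regret. This bound is at most a constant times the controller's true cumulative excess cost, plus $\tilde{\mathcal O}(\sqrt T+(nT)^{1/3})$. A family of plants with one input and three outputs shows that this rate is minimax optimal up to logarithmic factors. On the same family, certification by white or deterministic exploration costs $\tilde\Omega(n^{1/4}\sqrt T)$, and learning the optimal controller costs $\tilde\Omega(\sqrt{nT})$.

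## I. INTRODUCTION

Learning-based LQG control now comes with finite-time guarantees. These guarantees are established before any data are seen, and their constants and burn-in times depend on the unknown plant. They do not answer the question that an operator asks about a running loop: how far is this controller from the best one?

The standard performance measure is the regret, the accumulated cost minus $T$ times the optimal average cost $J_*$ [1]. The accumulated cost is observed, but $J_*$ is not. We call an upper confidence bound on the regret a *certificate*. A certificate generally requires exploration, because plants with different optimal costs can produce the same data under a fixed controller. Exploration adds regret, so a certificate has a price even when the controller is exactly optimal.

Much is known about the price of learning. Regret of order $\sqrt T$ is optimal for fully observed systems [2]. Under partial observation, upper bounds are given in [3], [4], lower bounds in [5], [6], and a classification of minimax rates on fixed parametric families in [7]. Athrey et al. [8], whose work is our starting point, add white Gaussian noise to a certainty-equivalent controller. The variance of this noise follows either a schedule (LQG-NAIVE) or the smallest eigenvalue of the Fisher information matrix (LQG-IF2E).

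The assessment of a given controller has a separate history. Harris [9] showed that routine data and the delay suffice for the minimum variance benchmark, while the usual LQG benchmark uses a plant model [10]. The closest earlier work is that of Kammer, Bitmead and Bartlett [11], who test linear quadratic optimality from closed-loop spectra obtained with an external signal. Another approach validates a controller over an identified uncertainty set [12] and minimizes the cost of that identification [13]. For the $\mathcal H_\infty$ norm, direct estimation is essentially as hard as identification [14]. In statistics, by contrast, testing often needs only the square root of the dimension that estimation needs [15], and related gaps appear in policy value estimation [16] and in the verification of learning [17]. To our knowledge, the optimal price of an LQG certificate has not been determined.

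In the present work we determine this price up to logarithmic factors, for loops with known gain bounds whose memory $n$ is at most a fixed fraction of $T$. It is smaller than the square-root rule from statistics suggests. The gain comes from drawing the *spectrum* of the exploration signal at random. We borrow this device, called precision sampling, from streaming algorithms [18], [19]. It applies here because the optimality condition can be checked at one frequency by exploring mostly near that frequency.

The contributions are as follows.

- For such loops, exploration energy $\tilde{\mathcal O}(E)$ determines the suboptimality of the controller up to a constant factor and an additive error $\tilde{\mathcal O}\big(1/E+\sqrt{n/(TE)}\big)$, whatever the order of the plant.
- Without knowing $n$, LQG-CERT certifies the regret at the price $\tilde{\mathcal O}(\sqrt T+(nT)^{1/3})$. For $n\le\sqrt T$ this price does not depend on $n$.
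- Both rates are optimal up to logarithms against all causal procedures, already for one input and three outputs. White exploration of the kind used in [8], added to the given controller, is worse by a power of $n$. So is learning.

## II. PRELIMINARIES

### A. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The conjugate transpose is $X^*$, and $\langle X,Y\rangle=\mathrm{Tr}(X^*Y)$. Norms and inner products of signals are taken over $0\le t<T$.

A sequence $(X_j)$ is identified with $X(\omega)=\sum_jX_je^{-\mathrm ij\omega}$. We put $\|X\|_2^2=\sum_j\|X_j\|_{\mathrm F}^2$, and $\|X\|_\infty$ always means $\sup_\omega\|X(\omega)\|$. The projection $\mathsf P$ keeps the lags $j\ge0$.

The relation $\lesssim$ hides constants that depend only on the input and output dimensions $n_u,n_y$ and on the gain bound $\kappa$ below. The symbols $\tilde{\mathcal O}$ and $\tilde\Omega$ also hide powers of $\log T$. **All results assume $T\ge T_0$, where $T_0$ depends only on $(\kappa,n_u,n_y)$.**

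### B. Problem setting

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,$$
where the pairs $(w_t,v_t)$ are i.i.d., centered and Gaussian. The matrices, the noise covariance and the state dimension are unknown. The cost is $c_t=y_t^\top Qy_t+u_t^\top Ru_t$ with known $Q,R\succ0$. After rescaling, $c_t=\|z_t\|^2$ with $z_t=(y_t,u_t)$.

We assume that the steady-state Kalman filter is stable and has a nonsingular innovation covariance. The normalized innovations $e_t\sim\mathcal N(0,I)$ then satisfy $e=Hz$ for a stable causal filter $H$.

A known controller is in place:
$$u_t=(Kz)_t+\eta_t. \tag{1}$$
Here $K$ is a stable causal rational filter, strictly causal in $u$, and $\eta$ is the exploration signal. Controllers built on a stable observer, as in [8], have this form. The controller stabilizes the plant, and the loop is in steady state at time zero, with $\eta_t=0$ for $t<0$. Hence
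$$z=G\eta+\zeta,\qquad \zeta=Fe, \tag{2}$$
for unknown stable causal filters $G$ and $F$. The process $\zeta$ does not depend on $\eta$.

**Definition II.1.** Fix a known $\kappa\ge1$. A loop belongs to $\mathcal L(n)$, and is said to have *memory* $n$, if
$$\|K\|_\infty,\ \|G\|_\infty,\ \|F\|_\infty,\ \|H\|_\infty\le\kappa,\qquad \sum_{j\ge n}\big(\|G_j\|+\|F_j\|\big)\le T^{-20}.$$

Any fixed loop of the above form has memory $\mathcal O(\log T)$ for some $\kappa$. Large $n$ describes long delays or slow modes. The plant itself may be unstable.

Let $J=\|F\|_2^2$ be the average cost of $K$, let $J_*$ be the optimal average cost, and put
$$\Delta=J-J_*,\qquad \mathrm{Regret}(T)=\sum_{t=0}^{T-1}(c_t-J_*).$$

**Definition II.2.** A *procedure* chooses each $\eta_t$ from $y_0,\dots,y_t$, $u_0,\dots,u_{t-1}$ and its own randomness, and finally outputs a number $U$. It is *valid at level* $1-\delta$ on a class if $\mathbb P(\mathrm{Regret}(T)\le U)\ge1-\delta$ for every loop of the class with the given controller.

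The signal $\eta$ may depend on the data in any causal way, so a procedure is free to change the feedback law. The *price of certification* is the size of $U$ that a valid procedure cannot avoid, in the worst case over loops with $\Delta=0$.

### C. Closed-loop optimality condition

Let $S=FF^*$ be the spectral density of $\zeta$, with coefficients $\Gamma_j=\mathbb E[\zeta_{t+j}\zeta_t^\top]$. Let $f=G^*S$, so that $f_j=\sum_{i\ge0}G_i^\top\Gamma_{i+j}$. Define
$$\Psi=\sum_{j\ge0}\|f_j\|_{\mathrm F}^2,\qquad \Psi_r=\sum_{0\le j<r}\|f_j\|_{\mathrm F}^2,\qquad \tau_r=\sum_{j\ge r}\|\Gamma_j\|_{\mathrm F}^2 .$$
The classical Wiener–Hopf condition says that $K$ is optimal exactly when $\mathsf Pf=0$. We use it in a quantitative form.

**Lemma II.1.** *Under the gain bounds of Definition II.1,*
$$\kappa^{-4}\Psi\le\Delta\le4\kappa^4\Psi,\qquad \Psi_r\le\Psi\le\Psi_r+\kappa^2\tau_r .$$

## III. CERTIFICATION WITH ADDITIVE EXPLORATION

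### A. Randomly colored exploration

Put
$$L=\lfloor T/(8+8n_u)\rfloor,\qquad N=3L,\qquad \omega_k=2\pi k/N\quad(k\in\mathbb Z/N\mathbb Z).$$
The experiment consists of $2+2n_u$ consecutive blocks of length $4L$, after which $\eta=0$. Within a block we use the local time $t=-L,\dots,N-1$. Only the *window* $0\le t<N$ is used for estimation.

The experiment has two parameters: an integer $r\in[1,L]$ and an energy level $E\in[1,T]$. Its accuracy is described by
$$\varepsilon(r,E)=\frac1E+\sqrt{\frac r{TE}},\qquad \bar\varepsilon=\varepsilon(r,E)\log^8T .$$

**Passive phase:** In the first two blocks $\eta=0$. Block $m\in\{1,2\}$ gives
$$\hat\Gamma^{(m)}_j=\frac1L\sum_{t=L}^{2L-1}z_{t+j}z_t^\top\quad(|j|<L),\qquad \hat S^{(m)}(\omega)=\sum_{|j|<L}\hat\Gamma_j^{(m)}e^{-\mathrm ij\omega}. \tag{3}$$

**Exploration phase:** We call the indices $l=0,\dots,r-1$ *bands*. Let $M=\lceil rE/T\rceil$. Split the bands into $q=\lceil r/M\rceil$ groups of size at most $M$, and let $g(l)$ be the group of band $l$. Let $\nu$ be the smallest odd integer above $24\log T$. For each group $g$ and each $i\le\nu$, draw an independent standard exponential variable $\mathcal E_{g,i}$, and set
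$$\lambda_{g,i}=\min\{1/\mathcal E_{g,i},\,20q\},\qquad \bar\lambda_g=1+\sum_{i=1}^\nu\lambda_{g,i}.$$
The exploration spectrum is
$$p_k=\frac Er\sum_{l=0}^{r-1}\bar\lambda_{g(l)}\big(|W_{l,k}|+|W_{l,-k}|\big),\qquad W_{l,k}=\frac1N\sum_{j=0}^{r-1}e^{\mathrm ij(\omega_k-2\pi l/r)}. \tag{4}$$

For each $m\in\{1,2\}$ and each input channel, one block applies the real periodic signal $N^{-1/2}\sum_k\sqrt{p_k}\,e^{\mathrm i\omega_kt}$ to that channel. The corresponding column of $\hat G^{(m)}(\omega_k)$ is defined as $(Np_k)^{-1/2}\sum_{t=0}^{N-1}z_te^{-\mathrm i\omega_kt}$. We then compute
$$\hat X^{(m)}_l=\sum_kW_{l,k}\,\hat G^{(m)}(\omega_k)^*\hat S^{(m)}(\omega_k),\qquad \hat Y_g=\frac1r\,\mathrm{Re}\sum_{l\in g}\langle\hat X_l^{(1)},\hat X_l^{(2)}\rangle,$$
$$\hat\Psi=\operatorname*{median}_{i\le\nu}\ \max_g\lambda_{g,i}\hat Y_g,\qquad \hat\Delta=16\kappa^4(\hat\Psi+2\bar\varepsilon). \tag{5}$$

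The spectrum (4) gives a large share of the energy to a few random groups and a small share to all the others. A violation of optimality that is spread over all frequencies is seen in the strongly excited groups. A violation confined to a few frequencies is tall there, so a small share reveals it. The heavy-tailed weights also cover every intermediate case.

### B. Memory-adaptive exploration (LQG-CERT)

When the memory is unknown, the passive data select $r$ and $E$. Put $\theta=T^{-1/2}\log^7T$ and
$$\hat\tau_r=\sum_{r\le j<L}\langle\hat\Gamma_j^{(1)},\hat\Gamma_j^{(2)}\rangle .$$

**Algorithm 1 (LQG-CERT).** *Inputs:* $T$, $\kappa$.

1. Run the passive phase. Let $\hat J$ be the average of $c_t$ over the first window.
2. Let $r$ be the smallest positive integer with $\hat\tau_r\le\theta$. It exists because $\hat\tau_L=0$.
3. Run the exploration phase with $E=\max\{\sqrt T,(rT)^{1/3}\}$ and compute $\hat\Delta$ from (5).
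4. Set $\underline J=\hat J-\hat\Delta-13\kappa^6\theta$ and output $U=\sum_{t<T}c_t-T\underline J$.

## IV. REGRET GUARANTEE

The guarantee rests on one lemma for each phase. We state these first, then the upper bounds, and then the lower bounds. All proofs are in the Appendix.

### A. Passive phase

**Lemma IV.1.** *On every loop in $\mathcal L(L)$, with probability $1-\mathcal O(T^{-3})$, we have $|\hat J-J|\le\theta$ and*
$$|\hat\tau_r-\tau_r|\le(\tau_r+\theta)/2\qquad\text{for all }1\le r\le L .$$

### B. Exploration phase

**Lemma IV.2.** *Fix $1\le r\le L$ and $1\le E\le T$. On every loop in $\mathcal L(L)$, with probability $1-\mathcal O(T^{-3})$,*
$$\|\eta\|^2\lesssim E\log^3T,\qquad \tfrac14\Psi_r-\bar\varepsilon\le\hat\Psi\le6\Psi_r+\bar\varepsilon .$$

This gives the trade-off between energy and accuracy.

**Theorem IV.1.** *Let $n\le L$ and $1\le E\le T$, and run the experiment of Section III-A with $r=n$. On every loop in $\mathcal L(n)$, with probability at least $1-1/T$, we have $\|\eta\|^2\lesssim E\log^3T$ and*
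$$\Delta\le\hat\Delta\lesssim\Delta+\Big(\frac1E+\sqrt{\frac n{TE}}\Big)\log^8T .$$

In particular, accuracy $\epsilon$ needs energy only $\tilde{\mathcal O}(1/\epsilon)$ once the record has length of order $n/\epsilon$, up to logarithms. The memory then affects how long the loop must be observed, but not how much it must be disturbed.

**Theorem IV.2.** *LQG-CERT is valid at level $1-1/T$ on $\mathcal L(L)$. For every $n\le L$ and every loop in $\mathcal L(n)$, with probability at least $1-1/T$,*
$$\mathrm{Regret}(T)\le U\lesssim T\Delta+\big(\sqrt T+(nT)^{1/3}\big)\log^8T .$$
*On the same event, $T(J_*-\underline J)$ is nonnegative and obeys the same upper bound.*

The term $(nT)^{1/3}$ comes from not knowing the routine spectrum $S$. An accurate reference spectrum removes it, and the reference need not be trusted.

**Corollary IV.1.** *Let $\bar S$ be a given trigonometric polynomial of degree less than $L$, with real matrix coefficients and $\|\bar S\|_\infty\le2\kappa^2$. There is a procedure such that, on every loop in $\mathcal L(L)$, with probability at least $1-1/T$,*
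$$\mathrm{Regret}(T)\le U\lesssim T\Delta+T\|S-\bar S\|_2^2+\sqrt T\log^8T .$$

**Remark IV.1.** LQG-CERT can be run after a learning algorithm whose controller is then frozen. The initial state adds a transient to (2). The bounds on $\underline J$ are unchanged if the frozen loop lies in $\mathcal L(n)$ and the transient stays below $T^{-19}$ after $L$ steps, because the truncation step in Appendix A absorbs it. All past costs are observed, so $\underline J$ then certifies the regret of the learning period as well.

### C. Lower bounds

Call a procedure *white* if the conditional law of each $\eta_t$, given the signals observed so far, is symmetric about zero. This covers $\eta_t\sim\mathcal N(0,\sigma_t^2I)$ with any data-dependent variance, and hence both exploration signals of [8] when they are added to the fixed controller $K$.

**Theorem IV.3.** *Let $n_u=1$, $n_y=3$, $\kappa=3$, $K=0$ and $2\le n\le L$. All loops below are in $\mathcal L(n)$.*

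*(a) Let $1\le E\le T$. No procedure with $\|\eta\|^2\le E$ can decide between $\Delta=0$ and $\Delta\ge\varepsilon(n,E)/\log^5T$ with both error probabilities at most $1/3$.*

*(b) For every procedure that is valid at level $0.9$ on $\mathcal L(n)$, there is a loop with $\Delta=0$ on which*
$$\mathbb P\Big(U\ge\big(\sqrt T+(nT)^{1/3}\big)/\log^5T\Big)\ge1/3 .$$

*(c) If that procedure is white, or if $\eta$ is a deterministic sequence, then (b) holds with the threshold $n^{1/4}\sqrt T/\log^5T$.*

*(d) For every procedure there is a loop on which $\mathbb P\big(\mathrm{Regret}(T)\ge\sqrt{nT}/\log^5T\big)\ge1/3$.*

Parts (a) and (b) match Theorems IV.1 and IV.2. Part (d) is a learning bound in the spirit of [2], [5]. It is included so that learning and certification can be compared on one class. Up to logarithms, the worst-case costs are as follows.

| Task | Memory $n$ | $n=\sqrt T$ | $n=L$ |
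|---|---|---|---|
| Learning | $\ge\sqrt{nT}$ | $\ge T^{3/4}$ | $\ge T$ |
| Certification, white or deterministic $\eta$ | $\ge n^{1/4}\sqrt T$ | $\ge T^{5/8}$ | $\ge T^{3/4}$ |
| Optimal certification | $\sqrt T+(nT)^{1/3}$ | $T^{1/2}$ | $T^{2/3}$ |
| Certification with an accurate $\bar S$ | $\le\sqrt T$ | $\le T^{1/2}$ | $\le T^{1/2}$ |

## V. CONCLUSIONS

For stabilized LQG loops with known gain bounds and memory $n\le L$, the worst-case price of a regret certificate is $\sqrt T+(nT)^{1/3}$ up to logarithms. Additive exploration with a random spectrum attains it. For large $n$, white and deterministic signals do not. The price remains sublinear at memories where every learning algorithm has nearly linear worst-case regret.

Several limits remain. The lower bounds use three outputs, and we have not proved them for scalar loops. The suboptimality is recovered only up to a factor that depends on $\kappa$. The logarithmic factors have not been optimized, and the method has not been tested numerically.

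## APPENDIX

**Organization of the Appendices:** Appendix A proves the three lemmas, Appendix B the upper bounds, and Appendix C the lower bounds. Appendix D collects the probabilistic tools.

### A. Proofs of Lemmas II.1, IV.1 and IV.2

#### Proof of Lemma II.1

A designer who knows the plant can compute $e$, and can therefore apply $\eta=Ze$ for any stable causal $Z$. The optimal LQG controller is linear and stabilizing, so under it $\eta=u-Kz$ has this form. Thus $J_*=\inf_Z\|F+GZ\|_2^2$ over causal square-summable $Z$. With $\gamma=\mathsf P(G^*F)$,
$$\Delta=\sup_Z\Big(-2\sum_j\langle\gamma_j,Z_j\rangle-\|GZ\|_2^2\Big).$$
By (1), $([0\ \ I]-K)G=I$. Hence $\|Z\|_2/(2\kappa)\le\|GZ\|_2\le\|G\|_\infty\|Z\|_2$, and
$$\|\gamma\|_2^2/\|G\|_\infty^2\le\Delta\le4\kappa^2\|\gamma\|_2^2. \tag{6}$$

Multiplication by $F^*$ or $H^*$ maps strictly anticausal sequences to strictly anticausal sequences. Since $HF=I$, it follows that
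$$\mathsf Pf=\mathsf P(\gamma F^*),\qquad \gamma=\mathsf P\big((\mathsf Pf)H^*\big).$$
So $\kappa^{-2}\Psi\le\|\gamma\|_2^2\le\kappa^2\Psi$, which proves the first claim.

For $j\ge r$, the coefficient $f_j$ involves only the $\Gamma_i$ with $i\ge r$. Therefore $\sum_{j\ge r}\|f_j\|_{\mathrm F}^2\le\|G\|_\infty^2\tau_r$, which proves the second claim. ∎

#### Truncation

We show that in Lemmas IV.1 and IV.2 one may assume $G_j=F_j=0$ for $j\ge L$. Delete these coefficients, keeping the same $e$ and $\eta$. The norms of $G$ and $F$ stay below $\kappa+1$, and $J$, $\Psi_r$, $\tau_r$ change by $\mathcal O(T^{-20})$.

By (4) and (8) below, we always have $p_k\ge1/N$ and $\sum_kp_k\le T^3$, so $\|\eta_t\|\le T^{3/2}$. Gaussian tail bounds show that, with probability $1-\mathcal O(T^{-3})$, every $\|\zeta_t\|$ is at most $\log T$ and every $z_t$ changes by at most $T^{-18}$.

On this event, $\hat G^{(m)}(\omega_k)$ and $\hat S^{(m)}(\omega_k)$ have norm at most $T^2$ and change by at most $T^{-16}$. Since $\lambda_{g,i}\le20T$, the statistics $\hat J$, $\hat\tau_r$ and $\hat\Psi$ change by less than $T^{-2}$. This is negligible compared with $\theta$ and $\bar\varepsilon$.

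After truncation, the restrictions of $\zeta$ to different windows are independent. In each window, the response to $\eta$ is exactly the periodic steady-state response to the signal of that block.

#### Proof of Lemma IV.1

The estimates (3) are unbiased. Given matrices $\beta_j$, the sum $\sum_j\langle\beta_j,\hat\Gamma_j^{(m)}\rangle$ is a quadratic form in a Gaussian vector whose covariance has norm at most $(\kappa+1)^2$. The matrix of this form has squared Frobenius norm $L^{-1}\sum_j\|\beta_j\|_{\mathrm F}^2$. Hence
$$\mathbb E\Big|\sum_j\langle\beta_j,\hat\Gamma_j^{(m)}-\Gamma_j\rangle\Big|^2\lesssim\frac1T\sum_j\|\beta_j\|_{\mathrm F}^2. \tag{7}$$

Apply Lemma D.2 to the vector $(\Gamma_j)_{r\le j<L}$, with $s\lesssim1/T$ and dimension $\lesssim T$. A union bound over $r$ gives the claim on $\hat\tau_r$.

Similarly, $\hat J$ is a quadratic form with mean $J$ and variance $\lesssim1/T$. Lemma D.1 gives $|\hat J-J|\le\theta$. ∎

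#### Proof of Lemma IV.2

**The kernel.** We use three properties of the $r\times N$ matrix $W$:
$$WW^*=\frac rNI,\qquad \sum_lW_{l,k}=\frac rN,\qquad \sum_k|W_{l,k}|\le3+\log N. \tag{8}$$
The first two follow from orthogonality of the discrete exponentials.

For the third, use $|\sum_{j<r}e^{\mathrm ij\alpha}|\le\min\{r,\pi/|\alpha|\}$ for $|\alpha|\le\pi$. On each side of $2\pi l/r$, the nearest grid point contributes at most $1$, and the $j$-th point after it contributes at most $1/(2j)$.

The lags of $f$ lie in $(-2L,L)$, so sampling at $N=3L$ frequencies causes no aliasing. Therefore
$$X_l:=\sum_kW_{l,k}f(\omega_k)=\sum_{j=0}^{r-1}f_je^{-2\pi\mathrm ijl/r}.$$
Put $Y_g=r^{-1}\sum_{l\in g}\|X_l\|_{\mathrm F}^2$. Parseval's identity gives $\sum_gY_g=\Psi_r$.

**Bounding the energy.** Since $\mathbb P(1/\mathcal E_{g,i}>x)\le1/x$, we have $\mathbb E\lambda_{g,i}\le1+\log(20q)$. The variables $\lambda_{g,i}/(20q)$ are independent and lie in $[0,1]$. By the Chernoff bound, $\sum_g\bar\lambda_g\lesssim q\log^2T$ with probability at least $1-T^{-3}$.

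We have $M\le r$, and so $Mq\le2r$. By (4) and (8),
$$\sum_kp_k\le\frac{2EM}r(3+\log N)\sum_g\bar\lambda_g\lesssim E\log^3T .$$
Each block contains fewer than two periods, so $\|\eta\|^2\le4n_u\sum_kp_k$.

**Bounding the error in one group.** Condition on the weights, and drop the superscript $m$. Each column of $\hat G(\omega_k)-G(\omega_k)$ is $p_k^{-1/2}$ times the $k$-th coefficient of the unitary discrete Fourier transform of $\zeta$ on one window. So for all matrices $\alpha_k$,
$$\mathbb E\Big|\sum_k\langle\alpha_k,\hat G(\omega_k)-G(\omega_k)\rangle\Big|^2\lesssim\sum_k\frac{\|\alpha_k\|_{\mathrm F}^2}{p_k}.$$
By (7), Parseval's identity and $N\le T$,
$$\mathbb E\Big|\sum_k\langle\alpha_k,\hat S(\omega_k)-S(\omega_k)\rangle\Big|^2\lesssim\sum_k\|\alpha_k\|_{\mathrm F}^2 .$$
In particular, $\mathbb E\|\hat S(\omega_k)\|^2\lesssim1$.

The estimates $\hat G$ and $\hat S$ are independent and unbiased, so $\hat f=\hat G^*\hat S$ is unbiased for $f$. Write $\hat f-f=(\hat G-G)^*\hat S+G^*(\hat S-S)$, and condition on $\hat S$ in the first term. This gives
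$$\mathbb E\Big|\sum_k\langle\alpha_k,\hat f(\omega_k)-f(\omega_k)\rangle\Big|^2\lesssim\sum_k\Big(\frac1{p_k}+1\Big)\|\alpha_k\|_{\mathrm F}^2. \tag{9}$$

Fix a group $g$ and matrices $(\beta_l)_{l\in g}$ with $\sum_l\|\beta_l\|_{\mathrm F}^2=1$. Take $\alpha_k=\sum_{l\in g}\overline{W_{l,k}}\,\beta_l$. The sum on the left of (9) is then $\sum_{l\in g}\langle\beta_l,\hat X_l-X_l\rangle$. By (8), $\sum_k\|\alpha_k\|_{\mathrm F}^2=r/N$. By the Cauchy–Schwarz inequality and (4),
$$\|\alpha_k\|_{\mathrm F}^2\le\Big(\sum_{l\in g}|W_{l,k}|\Big)\sum_{l\in g}|W_{l,k}|\,\|\beta_l\|_{\mathrm F}^2\le\frac{r\,p_k}{E\bar\lambda_g}\sum_{l\in g}|W_{l,k}|\,\|\beta_l\|_{\mathrm F}^2 .$$
Dividing by $p_k$ and summing over $k$ gives
$$\sum_k\frac{\|\alpha_k\|_{\mathrm F}^2}{p_k}\le\frac{r(3+\log N)}{E\bar\lambda_g}.$$

The two vectors $r^{-1/2}(\hat X_l^{(m)})_{l\in g}$, $m=1,2$, are independent and have dimension $\lesssim M$. Their entries are Gaussian polynomials of degree at most three. We have just shown that they satisfy the hypothesis of Lemma D.2 with
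$$s_g\lesssim\frac{\log T}{E\bar\lambda_g}+\frac1T. \tag{10}$$
With probability at least $1-T^{-4}$, every group therefore satisfies
$$|\hat Y_g-Y_g|\le\tfrac12Y_g+\mathcal O\big(\sqrt M\,s_g\log^6T\big).$$

Now use $\lambda_{g,i}\le\bar\lambda_g$ in the first term of (10), and $\lambda_{g,i}\le20q\le40r/M$ in the second. Since $rE/T\le M\le1+rE/T$,
$$\lambda_{g,i}\sqrt M\,s_g\lesssim\frac{\sqrt M\log T}E+\frac r{T\sqrt M}\lesssim\varepsilon(r,E)\log T .$$
For $T\ge T_0$ we conclude that, for all $g$ and $i$,
$$|\lambda_{g,i}\hat Y_g-\lambda_{g,i}Y_g|\le\tfrac12\lambda_{g,i}Y_g+\tfrac12\bar\varepsilon. \tag{11}$$

**Putting things together.** For $x>0$,
$$\mathbb P\Big(\max_gY_g/\mathcal E_{g,i}\le x\Big)=\prod_ge^{-Y_g/x}=e^{-\Psi_r/x}.$$
This is the max-stability identity used in [19]. For a given $i$, the probability that some weight is clipped is at most $q/(20q)=1/20$.

Hence $\max_g\lambda_{g,i}Y_g$ is below $\Psi_r/2$ with probability at most $e^{-2}+1/20<1/4$. It is above $4\Psi_r$ with probability at most $1/4$. By Hoeffding's inequality, its median over $i$ lies in $[\Psi_r/2,4\Psi_r]$, except with probability $2e^{-\nu/8}\le2T^{-3}$.

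Maxima and medians are monotone, so (11) gives
$$\tfrac14\Psi_r-\tfrac12\bar\varepsilon\le\hat\Psi\le6\Psi_r+\tfrac12\bar\varepsilon .$$
The remaining $\bar\varepsilon/2$ covers the truncation error. ∎

### B. Proofs of Theorems IV.1 and IV.2 and Corollary IV.1

On the event of Lemma IV.2, Lemma II.1 and (5) give
$$\Delta-4\kappa^6\tau_r+16\kappa^4\bar\varepsilon\le\hat\Delta\lesssim\Delta+\bar\varepsilon. \tag{12}$$
For $j\ge n$, the coefficient $\Gamma_j=\sum_iF_{i+j}F_i^\top$ has only lags of at least $n$ in its first factor. So on $\mathcal L(n)$,
$$\tau_n\le\kappa^2\sum_{j\ge n}\|F_j\|_{\mathrm F}^2\lesssim T^{-40}.$$

**Proof of Theorem IV.1.** Take $r=n$ in (12) and use $\bar\varepsilon\ge1/T$. The energy bound is part of Lemma IV.2. ∎

**Proof of Theorem IV.2.** Draw the weights for every possible $r$ in advance. The process $\zeta$ does not depend on $\eta$, so the runs for all values of $r$ are defined on one probability space. By a union bound, with probability $1-\mathcal O(T^{-2})$, the conclusions of Lemmas IV.1 and IV.2 hold for all these runs. They therefore hold for the selected one.

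Lemma IV.1 gives $\hat\tau_n\le\theta$, so $r\le n$. It also gives $\tau_r\le2\hat\tau_r+\theta\le3\theta$. By (12),
$$J_*=J-\Delta\ge\hat J-\theta-\hat\Delta-12\kappa^6\theta\ge\underline J .$$
This is the inequality $\mathrm{Regret}(T)\le U$. Taking $n=L$ proves validity.

The choice of $E$ gives $T\varepsilon(r,E)=T/E+\sqrt{rT/E}\le2E$. Hence
$$T(J_*-\underline J)\le T(J-\underline J)\lesssim T\hat\Delta+T\theta\lesssim T\Delta+E\log^8T. \tag{13}$$

It remains to bound
$$\sum_tc_t-TJ=\big(\|\zeta\|^2-TJ\big)+2\langle\zeta,G\eta\rangle+\|G\eta\|^2 .$$
The first term is a centered Gaussian quadratic form with variance $\lesssim T$. For each fixed $r$, the signal $\eta$ is independent of $\zeta$, so the second term is conditionally Gaussian with variance $\lesssim\|\eta\|^2$. The third term is at most $\kappa^2\|\eta\|^2$.

By Lemma D.1 and a union bound over $r$, the total is $\lesssim E\log^3T$ with probability $1-\mathcal O(T^{-2})$. Adding the bound (13) on $T(J-\underline J)$ bounds $U$. Finally, $E\le\sqrt T+(nT)^{1/3}$. ∎

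**Proof of Corollary IV.1.** Put $\bar\Psi=\|\mathsf P(G^*\bar S)\|_2^2$ and $d=\|S-\bar S\|_2^2$. Then
$$\Psi\le2\bar\Psi+2\kappa^2d,\qquad \bar\Psi\le2\Psi+2\kappa^2d .$$

Run the experiment with $r=L$, $E=\sqrt T$ and group size $M=1$. Use $\bar S$ in place of $\hat S^{(m)}$ in the definition of $\hat X_l^{(m)}$. The term $1$ in (9) and the term $1/T$ in (10) then disappear. The proof of Lemma IV.2 gives
$$\tfrac14\bar\Psi-\bar\theta\le\hat\Psi\le6\bar\Psi+\bar\theta,\qquad \bar\theta=T^{-1/2}\log^8T .$$

Let $\bar\Gamma_j$ be the coefficients of $\bar S$, and set
$$\hat d=\sum_{|j|<L}\langle\hat\Gamma_j^{(1)}-\bar\Gamma_j,\hat\Gamma_j^{(2)}-\bar\Gamma_j\rangle .$$
By (7) and Lemma D.2, $|\hat d-d|\le d/2+\bar\theta$.

So $\hat\Delta=32\kappa^6(\hat\Psi+\hat d+2\bar\theta)$ satisfies $\Delta\le\hat\Delta\lesssim\Delta+d+\bar\theta$. Set $\underline J=\hat J-\hat\Delta-\theta$ and finish as in the proof of Theorem IV.2. ∎

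### C. Proof of Theorem IV.3

In this appendix, $o(\cdot)$ refers to $T\to\infty$, uniformly in $n$, $E$ and the procedure. "With high probability" means with probability $1-o(1)$.

#### The hard family

Let $h=\min\{n-1,\lfloor T/\log T\rfloor\}$, so that $h\ge n/\log T$. Since $K=0$, we have $u=\eta$. Put
$$\varphi_t=(e^1_{t-1},\dots,e^1_{t-h}),\qquad \psi_t=(u_{t-h},\dots,u_{t-1}).$$
For $a,b\in\mathbb R^h$, consider the plant with state $(\varphi_t,\psi_t)$ and outputs
$$y_t^1=e_t^1,\qquad y_t^2=a^\top\varphi_t+u_{t-1}+e_t^2,\qquad y_t^3=e_{t-h}^1+b^\top\psi_t+e_t^3. \tag{14}$$
The vector $a$ is visible in passive data, whereas $b$ is visible only through exploration.

If $\|a\|_\infty,\|b\|_\infty\le1$, then $\|G\|_\infty\le\sqrt3$, $\|F\|_\infty\le1+\sqrt2$ and $\|H\|_\infty\le3$. All lags are at most $h$, so the loop lies in $\mathcal L(n)$.

The input $u_t$ enters $y^2_{t+1}$ with coefficient $1$, and $y^3_{t+h+1-k}$ with coefficient $b_k$. It follows that $(\gamma e)_t=(a+b)^\top\varphi_{t+1}$. By (6),
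$$J=4+\|a\|^2,\qquad \Delta\ge\tfrac13\|a+b\|^2,\qquad \Delta=0\ \text{ if }b=-a. \tag{15}$$

Let $V_1=\sum_{t<T}\varphi_t\varphi_t^\top$ and $V=\sum_{t<T}\psi_t\psi_t^\top$. Both are Gram matrices of convolutions. Hence
$$\|V\|\le\|u\|_\infty^2,\qquad \mathrm{Tr}\,V\le h\|u\|^2 .$$
Likewise, by Lemma D.3(i), $\|V_1\|\lesssim T\log T$ both in expectation and with high probability.

Our priors are centered Gaussian with covariance at most $(2\epsilon/h)I$, where $\epsilon\le2/\log^3T$. By Lemma D.3(i), the resulting loop is in $\mathcal L(n)$ with high probability.

#### Two mixtures that are hard to distinguish

Let $a\sim\mathcal N(0,sI)$ with $s=\epsilon/h$. Let $\mathbb P_-$ and $\mathbb P_+$ be the laws of the data and of the procedure's randomness when $b=-a$ and $b=a$, respectively. We claim that if $\|u\|^2\le E$ always holds, then
$$\mathrm{KL}(\mathbb P_-\,\|\,\mathbb P_+)\lesssim E\,\min\{\epsilon,\ \epsilon^2T/h\}\,\log^2T. \tag{16}$$

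Let $\mathcal D$ consist of $(e_t^1)_{-h\le t<T}$ and $(y_t^2-u_{t-1})_{0\le t<T}$. Its law depends neither on the procedure nor on the sign. Given $\mathcal D$, write $a=\mu+\xi$, where $\mu$ is the posterior mean and $\xi$ is centered Gaussian. The remaining observations depend on the plant only through $b$.

Since $\xi$ is symmetric, we may take $b=-\mu+\xi$ under $\mathbb P_-$ and $b=\mu+\xi$ under $\mathbb P_+$. Revealing $\mathcal D$ and $\xi$ can only increase the divergence. The chain rule then gives
$$\mathrm{KL}(\mathbb P_-\,\|\,\mathbb P_+)\le2\,\mathbb E_-\sum_t(\mu^\top\psi_t)^2\le2E\;\mathbb E\|\mu\|_\infty^2 .$$

Given $e^1$, the vector $\mu$ is centered Gaussian with covariance
$$sI-(s^{-1}I+V_1)^{-1}\preceq\min\{s,\ s^2\|V_1\|\}\,I .$$
Lemma D.3(i) now proves (16).

#### Proof of (a)

Take $\epsilon=\varepsilon(h,E)/\log^3T$. The right side of (16) is $o(1)$. By Pinsker's inequality, so is the total variation distance.

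Under $\mathbb P_-$ we have $\Delta=0$. Under $\mathbb P_+$, with high probability,
$$\Delta\ge\|a\|^2\ge\epsilon/\log T\ge\varepsilon(n,E)/\log^5T .$$
Here we used $\mathbb P(\chi_h^2\le xh)\le\sqrt{\mathrm e\,x}$. A test with both errors at most $1/3$ would force the total variation distance to be at least $1/3-o(1)$, a contradiction. ∎

#### A pathwise regret inequality

Expanding the squares in (14) gives
$$\sum_tc_t=\|\zeta\|^2+\|u\|^2+2\langle u,d\rangle+\sum_t\big[2u_{t-1}e_t^2+2b^\top\psi_te_t^3+u_{t-1}^2+(b^\top\psi_t)^2\big],$$
where
$$d_t=\sum_{k=1}^h\big(a_k\mathbf 1\{t+1<T\}+b_k\mathbf 1\{t+h+1-k<T\}\big)e^1_{t+1-k}.$$
Call the last sum in the expansion $B_T$. The coefficients $u_{t-1}$ and $b^\top\psi_t$ are predictable, so $\mathbb E e^{-B_T/2}=1$. Thus $B_T\ge-2\log T$ with probability at least $1-1/T$, and then
$$\mathrm{Regret}(T)\ge T\Delta+\|u\|^2+2\langle u,d\rangle+\big(\|\zeta\|^2-TJ\big)-2\log T. \tag{17}$$

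First take $a=b=0$. Then $d=0$ and $\Delta=0$. The variable $\|\zeta\|^2$ is a weighted sum of $3T$ independent $\chi_1^2$ variables with weights in $[1/9,9]$. By (17) and the central limit theorem, there is an absolute $c>0$ such that $\mathrm{Regret}(T)\ge c\sqrt T$ with probability at least $0.45$. For a valid procedure, $U\ge c\sqrt T$ with probability at least $0.35$.

For parts (b), (c) and (d), respectively, define $D$ by
$$D\log^3T=(hT)^{1/3},\qquad h^{1/4}\sqrt T,\qquad \sqrt{hT}.$$
If $D<\sqrt T\log T$, the bound $c\sqrt T$ already exceeds the claimed threshold, because $h\ge n/\log T$. So assume $D\ge\sqrt T\log T$. This forces $h\ge\log^8T$, and it suffices to prove the claims with the threshold $D/8$.

Put $\epsilon=D/T$. Write $d=d'+d''$, where $d''$ consists of the last $h$ entries and $d'_t=(a+b)^\top\varphi_{t+1}$ for $t<T-h$. Under each prior below, $\mathbb E\|d''\|^2\le4h\epsilon=o(D)$. On $\mathcal L(n)$, the variance of $\|\zeta\|^2$ is $\mathcal O(T)=o(D^2)$. So (17) gives, with high probability,
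$$\mathrm{Regret}(T)\ge T\Delta+\tfrac12\|u\|^2+2\langle u,d'\rangle-o(D). \tag{18}$$

Suppose that (b) or (c) fails. Then on every loop with $\Delta=0$, the event $\mathrm{Regret}(T)\le U<D/8$ has probability above $2/3-0.1$. When $b=-a$, we have $d'=0$. Under either of the priors with $b=-a$ used below, (18) therefore shows that with probability at least $0.55$,
$$\|u\|^2\le D\qquad\text{and}\qquad \sum_tc_t-U\ge TJ_*-D/6. \tag{19}$$

#### Proof of (b)

Use the mixtures $\mathbb P_\pm$, and let
$$\mathcal A=\Big\{\|u\|^2\le D,\ \ \sum_tc_t-U>4T\Big\}.$$
Under $\mathbb P_-$, with high probability, $TJ_*=4T+T\|a\|^2\ge4T+D/2$. So (19) gives $\mathbb P_-(\mathcal A)\ge0.55-o(1)$.

Under $\mathbb P_+$, (15) gives $J_*\le4$ whenever $\|a\|_\infty\le1$. Validity then gives $\mathbb P_+(\mathcal A)\le0.1+o(1)$.

Modify the procedure so that it applies zero input from the first time the energy would exceed $D$. This does not change the probability of $\mathcal A$, which we now read as including the event that no switch occurs. By (16) with $E=D$,
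$$\mathrm{KL}(\mathbb P_-\,\|\,\mathbb P_+)\lesssim\frac{D^3\log^2T}{hT}=o(1).$$
This contradicts Pinsker's inequality. ∎

#### Proof of (c)

Let $\mathbb P_0$ be the law for $a=b=0$, and put $\bar D=D\log^2T$. We choose an orthogonal projection $\Pi$ of rank $h'\ge h/2$ as follows.

- For a white procedure, take $\Pi=I$. By Lemma D.3(ii), outside an event of $\mathbb P_0$-probability $o(1)$, the bound $\|u\|^2\le D$ implies $V\preceq\bar DI$.
- For a deterministic input, (19) forces $\|u\|^2\le D$, so $\mathrm{Tr}\,V\le hD$. Let $\Pi$ project onto the eigenvectors of $V$ with eigenvalue at most $2D$.

In both cases, (19) shows that the event
$$\mathcal A=\Big\{\Pi V\Pi\preceq\bar D\Pi,\ \ \sum_tc_t-U\ge4T-D/6\Big\}$$
has $\mathbb P_0(\mathcal A)\ge0.55-o(1)$.

Let $\mathbb P_1$ be the mixture with $a=0$ and $b\sim\mathcal N(0,(\epsilon/h')\Pi)$. By (15), $TJ_*\le4T-D/4$ with high probability. Validity gives $\mathbb P_1(\mathcal A)\le0.1+o(1)$.

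Reveal $e^1$. The parameter $b$ then enters only through the observations $y_t^3-e_{t-h}^1=b^\top\psi_t+e_t^3$, whose regressors are predictable. Stop the experiment just before the accumulated Gram matrix $V'$ would violate $\Pi V'\Pi\preceq\bar D\Pi$. The event $\mathcal A$ is determined by the stopped experiment.

Now append further observations of $b$ with unit noise, whose regressors are the columns of $(\bar D\Pi-\Pi V'\Pi)^{1/2}$. In the enlarged experiment, the likelihood ratio of $b\in\operatorname{range}\Pi$ against $0$ is
$$\ell_b=\exp\big(b^\top\varsigma-\bar D\|b\|^2/2\big)$$
for a statistic $\varsigma$. Since $\mathbb E_0\ell_{b+b'}=1$, we get $\mathbb E_0[\ell_b\ell_{b'}]=\exp(\bar D\,b^\top b')$.

Average over two independent draws from the prior, as in the second-moment method of [15]. The chi-square divergence of the enlarged experiment satisfies
$$1+\chi^2=\big(1-\bar D^2\epsilon^2/h'^2\big)^{-h'/2}=1+o(1),$$
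because $\bar D^2\epsilon^2/h'\le2/\log^8T$. Thus $|\mathbb P_0(\mathcal A)-\mathbb P_1(\mathcal A)|=o(1)$, a contradiction. ∎

#### Proof of (d)

Take $a=0$ and $b\sim\mathcal N(0,sI)$ with $s=\epsilon/h$. With high probability, $T\Delta\ge D/4$ and $\|d'\|^2\le D\log T$.

If $\|u\|^2>16D\log T$, then $\frac12\|u\|^2+2\langle u,d'\rangle\ge0$, and (18) gives the claim. As in (b), we may therefore modify the procedure so that $\|u\|^2\le16D\log T$ always holds.

Given all the data and $e^1$, the posterior of $b$ is $\mathcal N(\hat b,\Sigma)$ with $\Sigma=(s^{-1}I+V)^{-1}\preceq sI$. Moreover,
$$\mathbb E\|\hat b\|^2=\mathbb E\,\mathrm{Tr}(sI-\Sigma)\le s^2\,\mathbb E\,\mathrm{Tr}\,V\le16s^2hD\log T=\frac{16D}{T\log^5T}.$$

Write $\langle u,d'\rangle=b^\top\phi$, where $\phi=\sum_{t<T-h}u_t\varphi_{t+1}$. The vector $\phi$ is determined by the data and $e^1$, and $\|\phi\|^2\le\|V_1\|\,\|u\|^2$. Hence, with high probability,
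$$\langle u,d'\rangle^2\le2\big(\|\hat b\|^2+s\log T\big)\|V_1\|\,\|u\|^2\lesssim\Big(\frac D{\log^3T}+\frac{D\log^2T}h\Big)\|u\|^2=o(D)\,\|u\|^2 .$$
So $\frac12\|u\|^2+2\langle u,d'\rangle\ge-o(D)$. By (18), $\mathrm{Regret}(T)\ge D/8$ with high probability under the mixture. Some loop in $\mathcal L(n)$ therefore satisfies (d). ∎

### D. Technical Tools

**Lemma D.1 (Gaussian hypercontractivity [20, Ch. 5]).** *If $Y$ is a polynomial of degree at most $k$ in jointly Gaussian variables, then $\|Y\|_{L^p}\le(p-1)^{k/2}\|Y\|_{L^2}$ for $p\ge2$. Consequently, by Markov's inequality with $p=5\log T$,*
$$|Y|\le\mathrm e\,(5\log T)^{k/2}\|Y\|_{L^2}$$
*with probability at least $1-T^{-5}$.*

**Lemma D.2.** *Let $\hat v_1,\hat v_2$ be independent estimates of $v\in\mathbb C^d$ whose entries are Gaussian polynomials of degree at most three. Suppose that $\mathbb E|\langle\beta,\hat v_m-v\rangle|^2\le s\|\beta\|^2$ for all $\beta$ and for $m=1,2$. Then, with probability at least $1-T^{-5}$,*
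$$\big|\mathrm{Re}\langle\hat v_1,\hat v_2\rangle-\|v\|^2\big|\le\tfrac12\|v\|^2+\mathcal O\big(\sqrt d\,s\log^6T\big).$$

*Proof.* With $\xi_m=\hat v_m-v$, the error is the real part of $\langle\xi_1,v\rangle+\langle v,\xi_2\rangle+\langle\xi_1,\xi_2\rangle$. Its $L^2$ norm is at most $2\sqrt s\,\|v\|+\sqrt d\,s$, where we condition on $\xi_1$ in the last term. Apply Lemma D.1 with $k=6$, and then the inequality $xy\le(x^2+y^2)/2$. ∎

**Lemma D.3.** *Let $v$ be a real random sequence of length $d\le2T$.*

*(i) If $v$ is centered Gaussian with covariance at most $sI$, then $\|v\|_\infty^2\lesssim sd\log T$, both in expectation and with probability at least $1-1/T$.*

*(ii) If $v$ is adapted to a filtration and each $v_t$ is conditionally symmetric, then for each $D>0$,*
$$\mathbb P\big(\|v\|^2\le D,\ \|v\|_\infty^2>D\log^2T\big)\le64\,T\,e^{-\log^2T/16}.$$

*Proof.* By Bernstein's inequality for trigonometric polynomials, $\|v\|_\infty$ is at most twice the maximum of $|v(\omega)|$ over $16T$ equally spaced frequencies.

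In (i), the real and imaginary parts of each $v(\omega)$ are Gaussian with variance at most $sd$. The standard bound for a maximum of Gaussian variables applies.

In (ii), let $\delta_t$ be $v_t\cos\omega t$ or $v_t\sin\omega t$. Conditional symmetry and $\cosh x\le e^{x^2/2}$ give
$$\mathbb E\exp\Big(\beta\sum_t\delta_t-\frac{\beta^2}2\sum_t\delta_t^2\Big)\le1$$
for every real $\beta$, as in [21]. Hence $\mathbb P(|\sum_t\delta_t|>x,\ \|v\|^2\le D)\le2e^{-x^2/(2D)}$. Take $x^2=D\log^2T/8$ and use a union bound. ∎
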